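# Queueing in a Thin Mist: Limited Knowledge under Bounded Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Scalosub studied a queue with $B$ buffer slots in which the work (at most $W$) and the profit (at most $V$) of a packet may be hidden until the packet is first processed. Their lower bounds grow only when even a clairvoyant scheduler loses almost every packet. We ask what limited knowledge costs when the queue is adequate for its traffic, or nearly so. Traffic has *load* $\lambda$ if $\lambda$ clairvoyant copies of the queue can deliver all of it.

At load 1, a randomized algorithm delivers every packet with constant probability. At a known load $\lambda\ge2$, and for $V\ge W$, the best fraction of the offered profit that can be guaranteed in expectation is $\Theta(1/(\lambda\Phi))$, where
$$\Phi=\min\Big\{B,\ 1+\frac{L}{\log(2+L)}\Big\},\qquad L=\frac{\log W}{B}.$$
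For fixed $\lambda\ge2$ and $V\ge W$, the optimal competitive ratio is $\Theta(\Phi)$, which is $\Theta(\sqrt{\log W/\log\log W})$ for the worst buffer size. The optimal algorithm never uses the information revealed by parsing. We also determine, up to a constant factor, the randomized competitive ratio for uniform profits with unrestricted load, for every $B\ge 2$.

## 1. Introduction

A network element often learns what a packet costs, and what it is worth, only after starting to process it. Cohen and Scalosub [1] modeled this by letting the first processing cycle of a packet reveal its characteristics. When up to $M$ unknown packets arrive per cycle, they proved a lower bound of $\Omega(\min\{VW,M\})$ on the competitive ratio, and an upper bound of $O(M\log W\log V)$.

Their lower bound comes from a sustained flood, in which $M$ packets arrive per cycle and only one can be parsed. Queues, however, are usually provisioned for their traffic. If a clairvoyant scheduler could deliver everything, or everything except a trickle of nearly worthless packets, does the missing information still matter? We show that it costs a constant factor in the first case, and can cost an unbounded factor in the second.

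To see the difficulty, suppose that one packet arrives every thousand cycles, and that the algorithm has just found a valuable packet with a very large work $\ell$. If it stops parsing until this packet is done, it may miss many other valuable packets. If it keeps parsing, it finishes about $\ell/1000$ cycles late. The subsequent valuable packets may be so much shorter that all of them arrive during this delay, while the first packet still occupies a slot. The dilemma then repeats at each smaller scale, and the buffer fills up with packets that are almost finished.

### 1.1 System Model

We use the model of [1]. There is one processor and a buffer of $B\ge2$ slots. Each cycle $t=0,1,\dots$ has three steps:

1. *Transmission:* fully processed packets leave.
2. *Arrival:* new packets are accepted or dropped, and buffered packets may be pushed out.
3. *Processing:* at most one buffered packet receives one unit of processing.

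Packet $j$ has an arrival cycle $r_j$, work $w_j\in\{1,\dots,W\}$ with $W\ge2$, and profit $v_j\in\{1,\dots,V\}$. A *$K$-packet* shows its work and profit on arrival. A *$U$-packet* shows them after its first processing cycle, called *parsing*, which counts toward its work. At most $M\ge1$ $U$-packets arrive per cycle.

The *throughput* is the total profit of the transmitted packets. Arrival sequences are finite and do not depend on the algorithm's random choices. An algorithm is *$\alpha$-competitive* on a family of sequences if, on each of them, its expected throughput is at least $1/\alpha$ times that of the clairvoyant optimum OPT.

We add two notions. The *offered profit* is the total profit of all arriving packets. A sequence is *feasible* if OPT transmits all of it, and has *load* $\lambda$ if it can be partitioned into at most $\lambda$ feasible sequences.

Logarithms are to base 2. Throughout,
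$$L=\frac{\log W}{B},\qquad \psi(x)=1+\frac{x}{\log(2+x)},\qquad \Phi=\min\{B,\psi(L)\}.$$

### 1.2 Related Work

For known packets with uniform profits, Keslassy et al. [2] showed that shortest remaining processing time first (SRPT), with push-out, is optimal. Chuprikov et al. [3] and Azar and Gilon [4] studied known packets with heterogeneous work and profits. Jobs on geometrically separated scales are a standard tool for lower bounds in such problems [4, 5], and we use them too.

Closest to our work is [1], which for uniform profits gives the bounds $\Omega(\min\{W,M\})$ and $O(M\log W)$. We know of no published improvement of these bounds, and of no study of that model under bounded load. Measuring competitiveness as a function of overload goes back to Baruah et al. [6], who considered jobs with known characteristics and deadlines.

Hidden processing times have mostly been studied with unbounded storage and delay objectives. For flow time, non-clairvoyant algorithms cannot be constant-competitive [7]. Kalyanasundaram and Pruhs [8] showed that serving the least-processed job becomes constant-competitive with extra speed. We use this rule, together with the standard analysis of its busy periods through truncated work. Rejecting jobs in place of extra speed was proposed by Choudhury et al. [9]. Parsing corresponds to the obligatory tests of Dogeas et al. [10], which Lindermayr et al. [11] studied for flow time. In those two works every job is eventually completed, so an untested job is never lost.

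### 1.3 Our Contribution

In Section 2 we prove lower bounds. For $V\ge W$ and $\lambda\ge2$, no algorithm can guarantee more than an $O(1/(\lambda\Phi))$ fraction of the offered profit. The competitive ratio is $\Omega(\Phi)$ already for a feasible sequence mixed with a sparse trickle of packets of work 1 and profit 1. These sequences have only two profit values. If the packets were known, running SRPT on one value chosen at random would be 2-competitive, so the loss is due to the missing information.

In Sections 3 and 4 we present a matching algorithm. Given $\lambda$, $B$ and $W$, it delivers each individual packet with probability $\Omega(1/(\lambda\Phi))$, and with constant probability at load 1. It never pushes out a packet, and it never reads a packet's work or profit.

In Section 5 we consider uniform profits with no restriction on the load. For algorithms given $M$, $B$ and $W$, we close the gap left in [1] for this case. The optimal ratio is
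$$\Theta\Big(\min\Big\{W,\ M+\frac{L}{\log(2+L/M)}\Big\}\Big).$$
For constant $B$, one unknown packet per cycle thus raises the ratio from 1 to $\Theta(\log W/\log\log W)$.

Section 6 lists open questions. The upper bounds are proved in the appendices.

## 2. Lower Bounds

We use Yao's method [12]: we fix a distribution over sequences and bound the expected throughput of every deterministic algorithm Alg. The algorithm may idle, may push out packets, and may know all parameters.

### 2.1 A Family of Arrival Sequences

Fix positive integers $N,g,\tau,n,m$ and a probability $q\in(0,1)$. Put $b=8\tau g$ and $\ell_i=b^{N+1-i}$ for $1\le i\le N$, and assume $b^N\le W$.

In each of the cycles $0,\tau,2\tau,\dots,2\ell_1-\tau$ there arrive $n$ *bundles*, each consisting of $m$ identical $U$-packets. The *position* of a bundle is its arrival cycle together with its index in $\{1,\dots,n\}$. Exactly $N$ bundles are *targets*, and the packets of target $i$ have work $\ell_i$. All other packets are identical *fillers*.

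Target 1 arrives in cycle $s_1=0$. Independently for each $i<N$:

- with probability $1-q$, we set $s_{i+1}=s_i+\ell_i$;
- with probability $q$, step $i$ is *nested*, and $s_{i+1}-s_i$ is uniform in $\{\tau,2\tau,\dots,\ell_i/2\}$.

Target $i$ arrives in cycle $s_i$, with an independent uniform index. The visible arrival pattern is the same for all outcomes.

Let $I_i=[s_i,s_i+\ell_i)$. For $j>i$ we have
$$s_j+\ell_j\le s_{i+1}+\sum_{k>i}\ell_k\le s_{i+1}+\frac{2\ell_i}{b}.\tag{1}$$
In particular, if step $i$ is nested, then all later intervals $I_j$ lie in the first three quarters of $I_i$.

**Lemma 1.** *The expected number of target packets transmitted by Alg is at most*
$$B+\frac2q\Big(1+\frac{N}{gn}\Big).$$

*Proof.* Let $\sigma_i$ be the sequence obtained by replacing targets $i+1,\dots,N$ with fillers. Call $i$ *committed* if, on $\sigma_i$, Alg spends at least $\ell_i-2\ell_i/b$ cycles of $I_i$ on target $i$. This depends only on the positions of the first $i$ targets.

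Put $T=s_N+\ell_N$. All targets arrive before $T$, so at most $B$ target packets are completed in cycles $T$ or later.

Suppose that a packet of target $i$ is completed before $T$. By (1), $T-s_i\le\ell_i+2\ell_i/b<2\ell_i$. Hence it is the only such packet of target $i$, and it received at least $\ell_i-2\ell_i/b$ cycles of $I_i$. If $i<N$, step $i$ is not nested, since otherwise $T-s_i<\ell_i$. The actual sequence therefore agrees with $\sigma_i$ until the end of $I_i$, and $i$ is committed. It remains to bound the expected number of committed indices.

Let $h=gn$. Call a committed $i$ *isolated* if no $j$ with $i<j\le\min\{i+h,N\}$ is committed. Isolated indices are more than $h$ apart, so there are at most $1+N/h$ of them. It suffices to show that
$$\Pr[i\text{ is isolated}]\ge\frac q2\,\Pr[i\text{ is committed}].$$

This is clear for $i=N$. For $i<N$, condition on positions of the first $i$ targets for which $i$ is committed. Step $i$ is nested with probability $q$; condition on this as well.

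Let $Q$ be the set of positions, other than that of target $i$, from which Alg processes a packet during $I_i$ on $\sigma_i$. The set $Q$ is now fixed, and $|Q|\le2\ell_i/b$. The offset $s_{i+1}-s_i$ is uniform over $\ell_i/(2\tau)$ values, independently of the later offsets and indices. Each later target therefore lies in $Q$ with probability at most
$$\frac{2\ell_i}{b}\cdot\frac{2\tau}{\ell_i n}=\frac1{2h}.$$

With probability at least $1/2$, no target $j$ with $i<j\le\min\{i+h,N\}$ lies in $Q$. In that case, for each such $j$, the runs on $\sigma_j$ and $\sigma_i$ coincide until the end of $I_i$, because Alg parses no packet in which the two sequences differ. Since $I_j\subseteq I_i$, target $j$ is not processed during $I_j$, and $j$ is not committed. ∎

All arrivals precede cycle $2W$. Hence, if fillers have work $w$, then Alg transmits at most $2W/w+B$ of them.

### 2.2 Bounded Load

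**Theorem 2.** *Let $V\ge W$. Every randomized online algorithm satisfies the following.*

*(a) For every $\lambda\ge2$, with $M$ unrestricted, there is a sequence of load $\lambda$ on which its expected throughput is $O(1/(\lambda\Phi))$ times the offered profit.*

*(b) For every fixed integer $\tau\ge1$, its competitive ratio on sequences of load 2 is $\Omega(\Phi)$. This holds even if at most one packet arrives in any $\tau$ consecutive cycles, the packets of profit $V$ form a feasible sequence, and all other packets have work 1 and profit 1.*

*Proof.* For part (a) take $\tau=1$, and for part (b) take $\lambda=2$. Let
$$R=\min\Big\{B,\ \Big\lfloor\frac{L}{\log(8\tau(2+L)^2)}\Big\rfloor\Big\}.$$
If $R=0$, then $\Phi=O(1)$. Part (b) is then trivial, and part (a) follows from a single burst of $\lambda B$ packets of work 1 and profit 1. So assume $R\ge1$, which gives $R=\Omega(\Phi)$.

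Use the construction with
$$N=BR,\qquad g=R^2,\qquad q=\frac1{2R},\qquad n=1,\qquad m=\lfloor\lambda/2\rfloor.$$
Since $R\le L$, we have $N\log b\le BL=\log W$, as required. Target packets have profit $V$, and fillers have work 1 and profit 1.

By Lemma 1, Alg transmits at most $B+4R(1+B/R)\le9B$ target packets in expectation. Fillers contribute at most $2W+B\le2BV$. The expected throughput is thus at most $11BV$.

The expected number of nested steps is less than $B/2$, so with probability at least $1/2$ there are at most $B-1$ of them. Condition the distribution on this event. The expected throughput of every deterministic algorithm is then at most $22BV$.

Take one packet from each target, and always process the most recent unfinished one. If step $i$ is not nested, packet $i$ leaves just before packet $i+1$ arrives. The buffer therefore holds only the newest packet and packets of nested steps, at most $B$ in all.

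So the targets split into $m$ feasible sequences, and clearly the fillers do too. The load is at most $2m\le\lambda$, the offered profit is at least $mBRV$, and OPT gains at least $BRV$. This gives the fraction $22/(mR)$ in (a) and the ratio $R/22$ in (b). ∎

### 2.3 Uniform Profits

Without a bound on the load, nesting may be frequent, and fillers can be made useless through their work.

**Theorem 3.** *For $V=1$, the competitive ratio of every randomized online algorithm is $\Omega(\min\{W,\,M\psi(L/M)\})$.*

*Proof.* We first recall the argument of [1] for $\Omega(\min\{W,M\})$. For $T$ cycles, let $M$ $U$-packets arrive per cycle, each independently having work 1 with probability $1/W$ and work $W$ otherwise. Alg gains at most $2T/W+B$ in expectation, whereas OPT gains at least $T(1-(1-1/W)^M)$ in expectation. Letting $T\to\infty$ gives the bound.

It remains to prove a bound of $\Omega(L/\log(2+L/M))$. Use the construction with
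$$\tau=m=1,\qquad n=M,\qquad q=\tfrac12,\qquad g=\lceil L/M\rceil,\qquad N=\Big\lfloor\frac{\log W}{\log b}\Big\rfloor,$$
and with fillers of work $W$. Note that $\log b\le4\log(2+L/M)$. If $N=0$, the required bound is a constant, so assume $N\ge1$.

We have $N/(gM)\le B/3$. By Lemma 1 and the bound on fillers, the expected throughput of Alg is at most
$$B+4(1+B/3)+2+B\le7B.$$
The intervals $I_i$ of the non-nested steps, together with $I_N$, are pairwise disjoint. Hence OPT gains at least $N/2$ in expectation. The ratio is at least $N/(14B)\ge L/(28\log b)$. ∎

## 3. Algorithmic Concepts

The lower bound suggests three principles.

**Thin the traffic.** If each packet is accepted with probability at most $c/\lambda$, for a small $c$, then the packets held by the $\lambda$ clairvoyant queues occupy at most $cB$ of our slots in expectation. The remaining danger is *late* packets, which those queues have finished and we have not.

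**Serve the least-processed packet.** Under this rule, no packet delays another for longer than the latter's work. We will show that late packets then arise in two ways. Some can be charged to packets which the clairvoyant queues still hold. The others number $O(c)$ in expectation for each factor of $1/c$ in the range of work values, and at load 1 this second contribution disappears.

**Commit when the buffer is small.** A packet processed without interruption from its arrival is never late. Using just one slot in this way costs a factor of $O(B)$, which is the better choice when $B\le\psi(L)$.

## 4. Competitive Algorithms

### 4.1 The Thin Algorithm

The algorithm has a probability $p$ and a capacity $\beta\le B$ as parameters.

> **Algorithm Thin$(p,\beta)$**
>
> *Arrival step.* Mark each arriving packet independently with probability $p$. Accept it if it is marked and the buffer holds fewer than $\beta$ packets.
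>
> *Processing step.* Process a buffered packet that has received the fewest processing cycles so far, breaking ties by arrival order.

Every accepted packet is eventually transmitted.

### 4.2 Performance Analysis

The following theorem is proved in Appendix B.

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. On every sequence of load $\lambda$, Thin$(p,\beta)$ transmits each packet with probability at least $p/2$ in each of these cases:*

1. *$\beta=1$ and $p=1/(2\lambda B)$;*
2. *$\beta=B$ and $p=\gamma/(\lambda\psi(L))$;*
3. *$\beta=B$, $\lambda=1$ and $p=\gamma$.*

The guarantee is per packet, so it applies to arbitrary profits. Taking the better of the first two cases and comparing with Theorem 2 gives our main result.

**Corollary 5.** *On feasible sequences, Thin is $O(1)$-competitive for all $B,M,V,W$. For a known load $\lambda\ge2$ and $V\ge W$:*

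*(a) With $M$ unrestricted, the best fraction of the offered profit that can be guaranteed in expectation is $\Theta(1/(\lambda\Phi))$.*

*(b) If $\lambda$ is fixed, the optimal competitive ratio is $\Theta(\Phi)$ for every $M\ge1$.*

The ratio in (b) is not monotone in $B$, since a larger buffer also makes more sequences feasible. It grows linearly until $B$ is of order $\sqrt{\log W/\log\log W}$, where $B$ and $\psi(L)$ meet. It then decreases, and is constant once $B=\Omega(\log W)$.

## 5. An Improved Algorithm for Uniform Profits

With unrestricted load we do use the results of parsing. We combine the random admittance cycles of [1] with the SRPT policy of [2]. This policy processes a packet of least residual work and, on overflow, drops a packet of greatest residual work.

> **Algorithm Sample$(\varepsilon)$**
>
> Ignore $K$-packets, and reserve one slot for parsing. Independently make each cycle an *admittance cycle* with probability $\varepsilon$.
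>
> In an admittance cycle, draw $i$ uniformly from $\{1,\dots,M\}$. If an $i$-th $U$-packet arrives in this cycle, it is *sampled* and parsed. Otherwise the processor idles.
>
> An unfinished sampled packet is offered, in the next cycle, to an SRPT queue which uses the other $B-1$ slots and all non-admittance cycles.

**Theorem 6.** *For $V=1$ and given $M,B,W$, there is a randomized online algorithm with competitive ratio $O(\min\{W,\,M\psi(L/M)\})$ on all sequences.*

This matches Theorem 3. The proof is in Appendix C.

## 6. Conclusions and Future Work

Limited knowledge costs a constant factor on feasible traffic. Adding a sparse trickle raises the worst-case cost to $\Theta(\Phi)$ when $V\ge W$, although there is ample time to parse every packet. In both cases, an algorithm that ignores the results of parsing attains the optimal order.

Three questions remain open:

1. When $\lambda$ grows, we have determined the guaranteed fraction of the offered profit, but our bounds on the competitive ratio are only $\Omega(\Phi)$ and $O(\lambda\Phi)$.
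2. Theorem 2 assumes $V\ge W$. The ratio under bounded load may be smaller for small $V$.
3. Thin needs an upper bound on the load. We do not know the cost of adapting to an unknown load.

## Appendix A. Preliminaries

Since $\log z\le2\sqrt z$, we have $2\psi(x)\ge2+x/\sqrt{2+x}\ge\sqrt{2+x}$ for $x\ge0$. Consequently,
$$\frac{x}{\log z}\le2\psi(x)\qquad\text{whenever }z\ge2\psi(x).\tag{2}$$

We use the following form of the Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb E Z\le\mu\le y$, then $\Pr[Z\ge y]\le(e\mu/y)^y$.

We also need the optimality result of [2] for a processor that is sometimes unavailable. We include a proof for completeness.

**Proposition 7.** *For known packets, any buffer size $\beta\ge1$ and any fixed set of available processing cycles, SRPT with push-out transmits the maximum possible number of packets.*

*Proof.* For a schedule, let $S_k$ be the sum of the $k$ smallest residual works among its buffered and transmitted packets. Transmitted packets count as 0, and $S_k=\infty$ if there are fewer than $k$ packets. We show that at all times, and for all $k$, the value $S_k$ of SRPT is at most that of any other schedule. This implies that SRPT has completed at least as many packets.

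In an available cycle, SRPT replaces each finite $S_k$ by $\max\{S_k-1,0\}$, and no schedule does better. Adding an arriving packet of work $w$ replaces $S_k$ by $\min\{S_k,S_{k-1}+w\}$ in both schedules. Drops by the other schedule only increase its values. A drop by SRPT affects only $k>f+\beta$, where $f$ is the number of packets it has transmitted. The other schedule has transmitted at most $f$ packets, so after its own drops it has $S_k=\infty$ for these $k$. ∎

## Appendix B. Proof of Theorem 4

Partition the input into $\lambda$ feasible *streams*, and fix a lossless *reference schedule* for each. Put $c=p\lambda$.

Fix a cycle $t$, and consider the packets with $r_j\le t$. The *age* of such a packet is $a_j=t-r_j$. Let $H$ be the set of packets held in the reference buffers after the arrival step of $t$, and let $D$ be the set of the other packets. Neither set depends on the marks. Since $|H|\le\lambda B$, the expected number of marked packets in $H$ is at most $cB$.

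The reference schedules completed all of $D$ before cycle $t$. Hence, for every $d\ge0$,
$$\sum_{j\in D:\ a_j\le d}w_j\le\lambda d,\quad\text{and each stream contributes at most }d.\tag{3}$$

A packet of $D$ is *late* if it is in Thin's buffer after the transmission step of $t$. Our goal is to bound the expected number of late packets. Up to and including Lemma 12, we assume $c\le1/100$.

The *window* of a late packet $j$ is the longest interval of cycles $[t-d,t)$ in each of which Thin processes a packet that has so far received fewer than $w_j$ cycles. Packet $j$ has been waiting with fewer than $w_j$ cycles since its arrival, so $d\ge a_j$.

**Proposition 8.** *Every packet $i$ processed in the window of $j$ is marked, has age at most $d$, and receives at most $\min\{w_i,w_j\}$ cycles of the window. Packet $j$ receives at most $w_j-1$ cycles. For every $x\ge0$, the packets of age at most $x$ together receive at most $x$ cycles.*

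*Proof.* Consider cycle $t-d-1$, if it exists. By the maximality of $d$ and the scheduling rule, every packet buffered at its processing step had already received at least $w_j$ cycles. None of these packets is processed in the window, which proves the bound on the age. The other statements follow from the definitions. ∎

We divide the late packets into three types. A late packet $j$ with window length $d$ is:

- *narrow* if $d<8w_j$;
- *$H$-delayed* if it is not narrow, and the packets of $H$ of age greater than $d/4$ receive at least $d/4$ cycles of its window;
- *$D$-delayed* otherwise.

Its *scale* is the integer $k$ with $2^{k-1}<d\le2^k$. A late packet which is not narrow has $k\ge3$.

**Proposition 9.** *The expected number of $H$-delayed packets is at most $24c^2B$.*

*Proof.* Let $h_k$ be the number of marked packets of $H$ with age in $(2^{k-3},2^k]$. By Proposition 8, an $H$-delayed packet $j$ of scale $k$ satisfies $h_kw_j\ge d/4>2^{k-3}$, and also $a_j\le2^k$.

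Condition on the marks of $H$. By (3), at most $8\lambda h_k$ packets of $D$ satisfy these two inequalities, and each is marked with probability $p$. The expected total is therefore at most $8c\sum_k\mathbb E h_k$. Each packet of $H$ is counted for at most three values of $k$, so $\sum_k\mathbb Eh_k\le3cB$. ∎

**Proposition 10.** *For $x\ge1$ and $k\ge3$, the expected number of $D$-delayed packets of scale $k$ and work at most $x$ is at most $352c^2\min\{1,8x/2^k\}$.*

*Proof.* Such a packet $j$ has $a_j\le2^k$ and $w_j\le\min\{x,2^{k-3}\}$. In its window, $H$ receives fewer than $d/2$ cycles and $j$ receives fewer than $d/8$. So $D\setminus\{j\}$ receives more than $d/4>2^{k-3}$ cycles. With $y=2^{k-3}/w_j\ge1$, this implies
$$Z:=\sum_{\substack{i\in D\setminus\{j\}\text{ marked}\\ a_i\le2^k}}\frac{\min\{w_i,w_j\}}{w_j}\ \ge\ y.$$

For fixed $j$ and $k$, the variable $Z$ is independent of the mark of $j$, and $\mathbb EZ\le8cy$ by (3). We have $8ec\le1/4$, and $y^24^{1-y}\le2$ for $y\ge1$. The Chernoff bound gives
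$$\Pr[Z\ge y]\le(8ec)^y\le\frac{44c}{y^2}\le44c\cdot\frac{8w_j}{2^k}\cdot\min\Big\{1,\frac{8x}{2^k}\Big\}.$$
Multiply by $p$ and sum over the candidates $j$, whose total work is at most $\lambda2^k$ by (3). ∎

**Proposition 11.** *The expected number of narrow packets is $O\big(c\,(B+\log W/\log(1/c))\big)$.*

*Proof.* A narrow packet satisfies $a_j<8w_j$. Fix one stream, and number its packets in $D$ that satisfy this inequality as $1,2,\dots$, by non-decreasing age. Let $P_j=w_1+\dots+w_j$. By (3), $P_j\le a_j<8w_j$. The ratios $\rho_j=P_j/P_{j-1}$, for $j\ge2$, therefore satisfy
$$\rho_j>\frac87,\qquad\prod_{j\ge2}\rho_j<8W.\tag{4}$$

Suppose that $j\ge2$ is narrow. The other packets receive more than $a_j-w_j\ge P_{j-1}$ cycles of its window. Either $D\setminus\{j\}$ or $H$ thus receives more than $P_{j-1}/2$ cycles. By Proposition 8, one of the following events occurs:

- $E_j$: the marked packets of $D\setminus\{j\}$ of age less than $8w_j$ have total work greater than $P_{j-1}/2$;
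- $F_j$: some marked packet of $H$ has age in $(P_{j-1}/2,\ 8P_j)$.

Both events are independent of the mark of $j$.

By (3) and Markov's inequality, $\Pr[E_j]\le\min\{1,16c\rho_j\}$. Separate the indices according to whether $\rho_j\ge c^{-1/2}$. By (4),
$$\sum_{j\ge2}\Pr[E_j]\le\frac{2\log(8W)}{\log(1/c)}+16\sqrt c\,\frac{\log(8W)}{\log(8/7)}=O\Big(\frac{\log W}{\log(1/c)}\Big).$$

A given age $x$ lies in the interval defining $F_j$ only if $P_j>x/8$ and $P_{j-1}<2x$. Since $(8/7)^{21}>16$, this holds for at most 22 indices $j$. Hence $\sum_{j\ge2}\Pr[F_j]\le22cB$.

Including its first packet, the stream contributes at most $p\,(1+22cB+O(\log W/\log(1/c)))$ in expectation. Summing over the $\lambda$ streams completes the proof. ∎

**Lemma 12.** *There is an absolute constant $C$ such that the expected number of late packets is at most*
$$Cc\Big(B+\frac{\log W}{\log(1/c)}\Big).$$
*If $\lambda=1$, it is at most $CcB$.*

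*Proof.* Summing Proposition 10 over $k$, with $x=W$, bounds the expected number of $D$-delayed packets by $O(c^2\log W)$. Since $c\log(1/c)\le1$, the first statement follows from Propositions 9 and 11.

Now let $\lambda=1$, so that $c=p$. Consider a late packet $j$ with window length $d$. Let $u$ be the total work of the unmarked packets of $D$ of age at most $d$. By (3), and because $j$ is unfinished, $D$ receives at most $d-u-1$ cycles of the window. Hence $H$ receives at least $u+1$ cycles.

Let $x$ be the largest age, not exceeding $d$, of a packet of $H$. By Proposition 8,
$$u<x\le d.\tag{5}$$
Charge $j$ to $x$. The possible values of $x$ form a fixed set of size at most $B$. The $H$-delayed packets are covered by Proposition 9. It therefore suffices to show that each fixed $x$ is charged by $O(p)$ other packets in expectation. There are three cases.

*Case 1: $w_j\ge x$.* By (5), every packet of $D$ with work at least $x$ and age at most $a_j$ is marked. List the packets of $D$ with work at least $x$ by non-decreasing age. The $i$-th of them can be charged to $x$ only if the first $i$ are all marked. The expected number of charges is at most $\sum_{i\ge1}p^i\le2p$.

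*Case 2: $w_j<x$ and $j$ is narrow.* Then $x\le d<8w_j<8x$, so $w_j>x/8$ and $a_j<8x$. By (3) there are at most 64 such packets, and they contribute at most $64p$.

*Case 3: $w_j<x$ and $j$ is $D$-delayed.* Its scale satisfies $2^k\ge x$. By Proposition 10, the contribution is at most
$$352p^2\sum_{k:\ 2^k\ge x}\min\{1,8x/2^k\}=O(p^2).\qquad∎$$

*Proof of Theorem 4.* Consider a packet arriving in cycle $t$. Its mark is independent of the buffer it finds. It suffices to show that it finds $\beta$ packets there with probability at most $1/2$.

Let $\beta=1$. Each accepted packet is then processed without interruption from its arrival. A packet $i$ found in the buffer is marked and satisfies $t<r_i+w_i$, so it belongs to $H$. Such a packet exists with probability at most $p\lambda B=1/2$.

Let $\beta=B$, and put $\gamma=\min\{1/100,\ 1/(6C+2)\}$. Every packet found in the buffer is either late or a marked packet of $H$. For $c=\gamma/\psi(L)$, Lemma 12 and (2) bound their expected number by
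$$B\Big(c+Cc+\frac{CcL}{\log(1/c)}\Big)\le(1+3C)\gamma B\le\frac B2.$$
For $\lambda=1$ and $c=\gamma$, the bound is $(1+C)\gamma B\le B/2$. Markov's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 6

**The bound $O(W)$.** Use greedy FIFO without push-out. Suppose that one of its busy periods lasts $u$ cycles and completes $f$ packets, so that $u\le Wf$. If nothing is dropped, OPT gains at most $f$ from the arrivals of this period. Otherwise $f\ge B$, and OPT gains at most $u+B\le(W+1)f$ from them. Every arrival belongs to a busy period, so this algorithm is $(W+1)$-competitive.

**The bound $O(M\psi(L/M))$.** Put
$$\Psi=\psi(L/M),\qquad \eta=\frac1{13\Psi},\qquad \varepsilon=\frac\eta8,\qquad p=\frac\varepsilon M.$$
With probability $1/2$, run SRPT on the $K$-packets only, which is optimal for them by Proposition 7. Otherwise run Sample$(\varepsilon)$. Let $S$ be the set of $U$-packets transmitted by OPT. It suffices to show that Sample transmits at least $p|S|/4$ packets in expectation.

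Order $S$ by arrival, and cut it into *blocks* of $J=\lceil12BM\Psi\rceil$ packets, the last block possibly being smaller. Note that $pJ\le B/8\le(B-1)/4$.

Consider a block other than the last. Let $T$ be the arrival cycle of the first packet of the next block, and put $a_j=T-r_j$. OPT completes all but at most $B$ packets of the block before $T$. Number the completed ones by non-decreasing $a_j$, and let $P_j=w_1+\dots+w_j$, with $P_0=0$. Then $P_j\le a_j$.

Call such a packet $j$ *eligible* if $P_{j-1}\ge\eta P_j$. An ineligible $j$ satisfies $P_j>P_{j-1}/\eta$ and $P_j<w_j/(1-\eta)\le2W$. By (2), the number of ineligible indices is therefore at most
$$1+\frac{\log(2W)}{\log(1/\eta)}\le1+4BM\Psi.$$
Since $B+1+4BM\Psi\le J/2$, at least half of the block is eligible. Each eligible packet satisfies $w_j\le(1-\eta)a_j$.

Call an eligible packet $j$ *good* if:

1. it is sampled;
2. at most $B-2$ other packets of its block are sampled; and
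3. the number of admittance cycles strictly between $r_j$ and $T$, plus the total work of the sampled packets $i<j$, is at most $\eta a_j$.

In the last block, declare every packet eligible and omit condition 3.

Each $U$-packet is sampled with probability $p$. Given that $j$ is sampled, no other packet of its cycle is sampled, and the other cycles are unaffected. Condition 2 then fails with probability at most $pJ/(B-1)\le1/4$. The quantity in condition 3 has conditional expectation at most $\varepsilon a_j+pa_j\le\eta a_j/4$, so this condition also fails with probability at most $1/4$. The expected number of good packets is thus at least $p|S|/4$.

Fix the random choices. Good packets of work 1 are completed by parsing. We claim that all other good packets can be completed using $B-1$ slots and only the non-admittance cycles.

Keep only the good packets and, within a block, give priority to the smaller index. Assume inductively that the earlier blocks are finished before the current block starts to arrive. A good packet $j$ in a block other than the last has $a_j-1$ cycles strictly between $r_j$ and $T$. By condition 3, at least $(1-\eta)a_j-1\ge w_j-1$ of them are available to it, so it is completed before $T$. The last block is completed eventually. The buffer thus holds packets of one block at a time, and by condition 2 at most $B-1$ of them.

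By Proposition 7, the SRPT queue inside Sample transmits at least as many packets as this schedule. Hence Sample transmits at least $p|S|/4$ packets in expectation, and the combined algorithm has competitive ratio at most $8/p=O(M\psi(L/M))$. Choosing the better of the two algorithms in advance proves the theorem. ∎
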